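# Certifying piecewise-affine neural network controllers by homogenization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabiani and Goulart's certificate for a ReLU approximation of a model predictive control (MPC) law rests on two numbers: the worst-case approximation error and its Lipschitz constant. Their main theorem says that, in the 1- and ∞-norms, each is the optimal value of a mixed-integer linear program (MILP). We give a short, derivative-free proof. Multiplying the network biases and the constraint offsets by one common variable removes the denominator from the difference quotient, and a single linear programming argument then yields both MILPs. We assume only that the MPC quadratic program is strictly convex and feasible on the polytope of states considered. General position of the network and constraint qualifications are not needed.

## I. Introduction

MPC for a constrained linear system requires either an optimization at every sampling instant or a lookup table that can be very large. A network of rectified linear units (ReLUs) trained to imitate the MPC law is cheap to evaluate, but it does not automatically inherit stability. Fabiani and Goulart [1] give stability conditions in terms of the size and the Lipschitz constant of the approximation error. Their main result [1, Th. 6.1] states that both quantities can be computed exactly by MILPs. This note gives a simpler proof of that result.

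### A. Related works

The worst-case error is the easier quantity, since it involves only the graphs of the two controllers. Schwan, Jones and Kuhn [2] give a general treatment of it, and our argument for this part is essentially the one in [1], [2].

For the Lipschitz constant, all exact methods that we know of maximize the norm of a Jacobian. Jordan and Dimakis [3] encode the Jacobian of a network in general position by mixed-integer constraints. The proof in [1] combines this with three further steps:

- a reduction of the Lipschitz constant to local gains;
- a dual linear program for matrix norms, shown to have a binary optimizer;
- the recovery of the MPC gain from $n$ perturbed copies of the Karush–Kuhn–Tucker (KKT) system, under the linear independence constraint qualification (LICQ).

The same approach is carried to polytopic systems in [4]. The quadratically constrained formulations in [5] and the branch-and-bound methods in [6], [7] also work with Jacobians. The problem is APX-hard for quadratic programs in the Euclidean norm, and for scalar ReLU networks [8].

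Our tools are classical. The scaling is the Charnes–Cooper transformation of fractional programming [9], combined with the familiar device of treating biases as the weights of an extra input. Two copies of a network are used in [10] to bound the output variation at a fixed perturbation radius. Binary modelling of complementarity goes back at least to [11], and big-$M$ constants of polynomial length appear for bilevel programs in [12]. What we add is the use of these tools to compute the exact Lipschitz constant from the graph of the error alone.

### B. Summary of contributions

- We prove [1, Th. 6.1] from two elementary lemmas, using none of the steps listed above. The proof does not even use that the controllers are piecewise-affine or Lipschitz.
- We remove the general position and LICQ hypotheses. For rational data, the MILPs and all their constants can be written down in polynomial time.
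- We also give a short proof of the accompanying stability theorem [1, Th. 3.4], with the hypotheses used in its original proof made explicit.

### C. Paper organization

§II states the problem and §III the stability certificate, whose proof is in the Appendix. The main theorem is independent of §III and is proved in §IV–V. §VI discusses the resulting programs.

### Notation

Vector inequalities are componentwise. We write $0\le a\perp a'\ge0$ for $a,a'\ge0$ and $a^\top a'=0$, so that each component gives one *complementary pair*. A polytope is a bounded polyhedron. For a mapping $F$ on a set $\mathcal P$,

$$
\mathcal L_\alpha(F,\mathcal P):=\sup_{y\ne y'\in\mathcal P}\frac{\|F(y)-F(y')\|_\alpha}{\|y-y'\|_\alpha},
$$

with value $0$ if $\mathcal P$ is a single point.

## II. The approximation problem

Consider $x^+=Ax+Bu$, with state in a polytope $\mathcal X\subset\mathbb R^n$ and input $u\in\mathbb R^m$. After the predicted states are eliminated, a linear-quadratic MPC law with horizon $T$ takes the form

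$$
u_{\rm MPC}(x)=Cz^\star(x),\qquad
z^\star(x)=\arg\min_{z\in\mathbb R^{mT}}\left\{\tfrac12z^\top Hz+z^\top Dx \;\middle|\; Gz\le d+Sx\right\}. \tag{1}
$$

Here $C$ selects the first input and $G$ has $p$ rows. This is the program of [1, §IV-B], up to a linear change of variables.

**Standing Assumption 2.1.** The matrix $H$ is symmetric positive definite, and (1) is feasible for every $x\in\mathcal X$.

Both conditions are also assumed in [1]. The approximating controller is an arbitrary ReLU network with $N$ hidden neurons:

$$
x^0=x,\qquad x^{j+1}=\max\{W^jx^j+\beta^j,0\}\quad(0\le j<L),\qquad u_{\rm NN}(x)=W^Lx^L+\beta^L. \tag{2}
$$

Define $e:=u_{\rm NN}-u_{\rm MPC}$ and $\bar e_\alpha(\mathcal P):=\sup_{y\in\mathcal P}\|e(y)\|_\alpha$. We wish to compute $\bar e_\alpha(\mathcal P)$ and $\mathcal L_\alpha(e,\mathcal P)$ on a nonempty polytope

$$
\mathcal P=\{y\mid \Xi y\le\xi\}\subseteq\mathcal X .
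$$

The theorem in [1] is the case $\mathcal P=\mathcal X$.

## III. Stability under the approximate controller

We first recall why these two numbers matter. In this section and the Appendix only, we assume the nominal setting of [1, §III and Appendix A]. Let $V$ be the optimal MPC cost and $\Omega_a:=\{x\in\mathcal X\mid V(x)\le a\}$.

- The map $f(x):=Ax+Bu_{\rm MPC}(x)$ sends $\mathcal X\ni0$ into itself. On $\mathcal X$ we have $c_1\|x\|_2^2\le V(x)\le c_2\|x\|_2^2$ and $V(f(x))\le\gamma V(x)$, with $c_1,c_2>0$ and $\gamma\in(0,1)$.
- For some $c>0$, the set $\Omega_c$ is compact, $V$ is $\ell$-Lipschitz on it in the Euclidean norm, and $V=c$ on its boundary. The last condition is how we read the requirement in [1] that this sublevel set fit inside $\mathcal X$.
- On a set $\mathcal X_\infty\subseteq\mathcal X$ we have $f(x)=\bar Ax$, where $\|\bar A^k\|_2\le\varsigma\lambda^k$ for all $k\ge0$ and $\lambda\in(0,1)$.

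Choose $s,s'>0$ such that $\|Bw\|_2\le s\|w\|_\alpha$ and $s\|x\|_\alpha\le s'\|x\|_2$ for all $w,x$.

**Theorem 3.1.** Suppose that $e(0)=0$. Let $\rho\in(\gamma,1)$ and $b\in[0,c]$ satisfy $\Omega_b\subseteq\mathcal X_\infty$ and

$$
s\ell\,\bar e_\alpha(\mathcal X)\le(\rho-\gamma)b,\qquad
\mathcal L_\alpha(e,\mathcal X_\infty)<\frac{1-\lambda}{s'\varsigma}. \tag{3}
$$

Then every trajectory of $x^+=Ax+Bu_{\rm NN}(x)$ that starts in $\Omega_c$ stays there and converges exponentially to the origin.

The condition $e(0)=0$ and the first inequality in (3) are those used in the proofs in [1]. The Lipschitz threshold there is $-\lambda\ln\lambda/(s'\varsigma)$, which is smaller than ours because $-\lambda\ln\lambda<1-\lambda$. Thus Theorem 3.1 contains [1, Th. 3.4]. As in [1], input constraints must be enforced separately.

## IV. Mathematical background

### A. Complementarity systems

A *complementarity system* consists of finitely many linear equations and inequalities, together with complementary pairs of linear forms. Its *homogeneous part* is obtained by setting all constant terms to zero. For scalars,

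$$
q=\max\{a,a'\}\iff 0\le q-a\perp q-a'\ge0. \tag{4}
$$

This describes a ReLU. It also describes both norms of interest, since they are built from sums and pairwise maxima, starting from $|a|=\max\{a,-a\}$. Hence, for $w\in\mathbb R^m$ and $\alpha\in\{1,\infty\}$, the relation $q=\|w\|_\alpha$ can be written with auxiliary variables as a homogeneous system with at most $2m$ pairs.

### B. From complementarity to binary variables

Split each free variable into a difference of nonnegative ones. Introduce a nonnegative variable for each inequality slack and for each side of each pair. Any complementarity system then takes the standard form

$$
\mathcal V(h):=\{v\ge0\mid Ev=h,\ \ v_iv_j=0\ \text{ for all }(i,j)\in\mathcal J\},
$$

and its homogeneous part becomes $\mathcal V(0)$.

Let $M\ge1$ bound all ratios $|\det E''|/|\det E'|$, where $E'$ is a nonsingular square submatrix of $E$ and $E''$ is a square submatrix of $[E\ h]$. For rational data, first clear denominators in each row. We may then take

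$$
M=\prod_i\big(1+\|[E\ h]_{i,:}\|_1\big), \tag{5}
$$

because a nonzero integer determinant has modulus at least $1$, and any determinant is bounded by the product of the 1-norms of its rows. This number has polynomial encoding length.

We use one fact from linear programming [13, Chs. 2 and 4]. If a linear program in standard form is feasible and no recession direction improves its objective, then it has an optimal *basic* solution, that is, one whose support indexes linearly independent columns.

**Lemma 4.1.** Suppose that $\mathcal V(h)\neq\emptyset$ and that $g^\top v\le0$ on $\mathcal V(0)$. Then $g^\top v$ attains its maximum on $\mathcal V(h)$, and this maximum is the optimal value of the MILP

$$
\begin{aligned}
\max_{v,\sigma}\quad& g^\top v\\
\text{s.t.}\quad& Ev=h,\quad v\ge0,\\
& v_i\le M\sigma_{ij},\quad v_j\le M(1-\sigma_{ij}),\quad \sigma_{ij}\in\{0,1\},\quad (i,j)\in\mathcal J .
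\end{aligned} \tag{6}
$$

*Proof.* Every $v$ feasible in (6) lies in $\mathcal V(h)$. Conversely, fix $\bar v\in\mathcal V(h)$ and maximize $g^\top v$ over

$$
\{v\ge0\mid Ev=h,\ \ v_i=0\text{ whenever }\bar v_i=0\}.
$$

This polyhedron contains $\bar v$ and lies in $\mathcal V(h)$. Its recession directions lie in $\mathcal V(0)$, so none improves the objective. Hence there is an optimal basic solution $v^\star\in\mathcal V(h)$, and $g^\top v^\star\ge g^\top\bar v$. By Cramer's rule its entries are at most $M$, so it is feasible in (6) for a suitable $\sigma$. Since $Ev=h$ has finitely many basic solutions, the maximum is attained. ∎

## V. Exact computation of the error and its Lipschitz constant

We write down the equations defining $e$ and multiply every constant term by a new variable $t$:

$$
\begin{aligned}
&t\ge0,\qquad \Xi x\le t\xi,\qquad x^0=x, &&\text{(7a)}\\
&0\le x^{j+1}\perp x^{j+1}-W^jx^j-t\beta^j\ge0\quad(0\le j<L), &&\text{(7b)}\\
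&Hz+Dx+G^\top\mu=0,\qquad 0\le\mu\perp td+Sx-Gz\ge0, &&\text{(7c)}\\
&w=W^Lx^L+t\beta^L-Cz. &&\text{(7d)}
\end{aligned}
$$

This is a homogeneous complementarity system with $N+p$ pairs. Let $\mathcal K$ be the set of triples $(x,w,t)$ that extend to a solution.

**Lemma 5.1.** $\mathcal K=\{(ty,\,t\,e(y),\,t)\mid y\in\mathcal P,\ t\ge0\}$.

*Proof.* Let $t=1$. Then (7a) says that $x\in\mathcal P$, and (7b) is the recursion (2), by (4). Moreover, (7c) is the KKT system of (1). For a convex quadratic program with affine constraints, these conditions are necessary and sufficient for optimality, with no further qualification [14, §5.2.3, §5.5.3]. Thus (7c) has a solution $\mu$ exactly when $z=z^\star(x)$, and (7d) gives $w=e(x)$. Since (7) is invariant under positive scaling, this settles every $t>0$.

Let $t=0$. As $\mathcal P$ is nonempty and bounded, $\Xi x\le0$ forces $x=0$. Then (7b) gives $x^j=0$ for all $j$, and (7c) gives $z^\top Hz=-\mu^\top Gz=0$. Hence $z=0$ and $w=0$. Conversely, the zero vector solves (7). ∎

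We can now prove the main result.

**Theorem 5.2.** Let Standing Assumption 2.1 hold, let $\mathcal P\subseteq\mathcal X$ be a nonempty polytope, and let $\alpha\in\{1,\infty\}$. For every ReLU network (2),

$$
\bar e_\alpha(\mathcal P)=\max\{\|w\|_\alpha\mid (x,w,t)\in\mathcal K,\ t\le1\}, \tag{8}
$$

$$
\mathcal L_\alpha(e,\mathcal P)=\max\{\|w-w'\|_\alpha\mid (x,w,t),(x',w',t)\in\mathcal K,\ \|x-x'\|_\alpha\le1\}. \tag{9}
$$

Each of these quantities is the optimal value of a single MILP of the form (6), with a number of variables and constraints linear in that of (7). If the data in (7) are rational, both MILPs can be constructed in polynomial time.

*Proof.* By Lemma 5.1, problem (8) maximizes $t\|e(y)\|_\alpha$ over $y\in\mathcal P$ and $0\le t\le1$. Its supremum is therefore $\bar e_\alpha(\mathcal P)$.

Likewise, problem (9) maximizes

$$
t\,\|e(y)-e(y')\|_\alpha\quad\text{over } y,y'\in\mathcal P,\ t\ge0,\quad\text{subject to}\quad t\,\|y-y'\|_\alpha\le1 .
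$$

If $y=y'$, the objective is zero. Otherwise $t=1/\|y-y'\|_\alpha$ is optimal, and the objective becomes the difference quotient. The supremum is therefore $\mathcal L_\alpha(e,\mathcal P)$.

Writing the norms by means of (4), both problems maximize a linear function over a complementarity system, and zero is feasible in both. The only constant term is the $1$ in the last constraint. If it is replaced by $0$, we get $t=0$ in (8) and $t\|y-y'\|_\alpha=0$ in (9), so both objectives vanish. Lemma 4.1 now shows that the suprema are attained and equal the values of the corresponding MILPs (6). The size bound is clear from the construction, and the statement on rational data follows from (5). ∎

Taking $\mathcal P=\mathcal X$ gives [1, Th. 6.1]. Taking also $u_{\rm NN}\equiv0$ gives [1, Th. 5.3], on the Lipschitz constant of the MPC law itself.

## VI. Discussion of the two programs

### A. Number of binary variables

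The MILP for (9) has at most $2(N+p)+2(m+n)$ binaries. The two copies of (7) can share theirs, which leaves at most $N+p+2(m+n)$. To do so, replace corresponding pairs $(a_1,a_2)$ and $(a_1',a_2')$ by nonnegativity of all four forms and the single condition $(a_1+a_1')\perp(a_2+a_2')$.

This shrinks the feasible set, so Lemma 4.1 still applies and the value cannot increase. To see that it does not decrease, choose a vanishing side for each pair in (7). The states that admit such a solution with $t=1$ form a polyhedron, and finitely many of these polyhedra cover $\mathcal P$. Any segment in $\mathcal P$ therefore splits into finitely many subsegments, each contained in one of them. By the triangle inequality, some subsegment has a difference quotient at least that of the whole segment. Its endpoints, after scaling, remain feasible.

### B. Coincident kinks

Take $A=B=T=1$, $\mathcal X=[-4,4]$, $|u|\le1$, state weight $1$, and input and terminal weights $2$. With $\phi=\max\{\cdot,0\}$,

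$$
u_{\rm MPC}(x)=1-\phi(x/2+1)+\phi(x/2-1).
$$

For $\eta\in[0,1)$, consider the network in general position

$$
u_{\rm NN}(x)=1-\phi(x/2+1)+\phi(x/2-1-\eta).
$$

If $\eta=0$, then $e\equiv0$ and (9) returns $0$. By contrast, an encoding that chooses the activation pattern and the active set independently can pair, at $x=2$, the network's right slope $0$ with the MPC law's left slope $-1/2$. It then reports at least $1/2$. Exactness of a gain-based encoding thus needs attention to kinks shared by the two controllers. No such issue arises in (9), which compares only function values.

### C. The constant $M$

For real data, $M$ is defined by finitely many minors, and we do not claim that this formula is cheap to evaluate. The formulation in [1] also relies on data-dependent constants, including a multiplier bound obtained by an existence argument.

The constant can be large. In the example above with $\eta>0$, the Lipschitz constant $1/2$ is attained only for $y,y'\in[2,2+2\eta]$. Hence $t\ge1/(2\eta)$ at an optimum of (9), and $M$ must be at least $1/\eta$.

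Problems (8) and (9) themselves involve no such constant. Neither does the verification of a proposed bound $\vartheta\ge0$. By Lemma 5.1, $\mathcal L_\alpha(e,\mathcal P)\le\vartheta$ holds if and only if

$$
\|w-w'\|_\alpha-\vartheta\|x-x'\|_\alpha\le0\qquad\text{for all }(x,w,t),(x',w',t)\in\mathcal K .
$$

This condition is homogeneous, so it can be tested with all standard-form variables in $[0,1]$, and hence with $M=1$.

## VII. Conclusion and outlook

Under strict convexity and feasibility of the MPC program, the worst-case error and its Lipschitz constant in the 1- and ∞-norms are two normalizations of one complementarity description of the cone over the graph of $e$. This yields exact MILPs without Jacobians or nondegeneracy assumptions. We have not compared running times with those of gain-based formulations. Finding practical bounds on the scale $t$ would be a useful first step toward such a comparison.

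## Appendix: Proof of Theorem 3.1

Let $x\in\Omega_c$. The segment from $f(x)$ to $x^+=f(x)+Be(x)$ starts in $\Omega_c$. Each of its points $y$ that lies in $\Omega_c$ satisfies

$$
V(y)\le\gamma V(x)+s\ell\,\bar e_\alpha(\mathcal X)\le\rho\max\{V(x),b\}<c .
$$

The segment therefore misses the boundary of $\Omega_c$, so it stays in $\Omega_c$ and the estimate holds at $y=x^+$. Thus $\Omega_c$ and $\Omega_b$ are invariant. Moreover, $V(x(k))\le\rho^kV(x(0))$ up to and including the first time, if any, at which $x(k)\in\Omega_b$.

For the motion in $\Omega_b$, use the standard adapted norm $\|x\|_*:=\sup_{k\ge0}\lambda^{-k}\|\bar A^kx\|_2$. It satisfies $\|x\|_2\le\|x\|_*\le\varsigma\|x\|_2$ and $\|\bar Ax\|_*\le\lambda\|x\|_*$. Since $0\in\Omega_b\subseteq\mathcal X_\infty$ and $e(0)=0$, every $x\in\Omega_b$ satisfies

$$
\|x^+\|_*\le\lambda\|x\|_*+\varsigma\|Be(x)\|_2\le\kappa\|x\|_*,\qquad
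\kappa:=\lambda+\varsigma s'\mathcal L_\alpha(e,\mathcal X_\infty)<1 .
$$

Combining the two phases gives, for all $k\ge0$,

$$
\|x(k)\|_2\le\varsigma\sqrt{c_2/c_1}\,\big(\max\{\sqrt\rho,\kappa\}\big)^k\,\|x(0)\|_2. \qquad∎
$$
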